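# Two Optimal Linear Rates for Common Descent in Strongly Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A descent method for multiobjective optimization has two tasks: to lower all objectives together, and to finish close to the Pareto set. For smooth strongly convex objectives with known constants and largest condition number $\kappa\ge2$, the best earlier contraction factor known to us is $\rho=1-\kappa^{-1/2}$.

We show that in this setting the two tasks have different optimal factors, both smaller than $\rho$. A two-stage subspace method obtains the fraction $1-\eta$ of the largest common decrease of the normalized objectives, and multiplies their Pareto gap by at most $\varepsilon\le\eta\le\frac12$, using

$$\frac{\log(1/\eta)}{\log(1/\gamma)}+\frac{\log(\eta/\varepsilon)}{\log(1/\rho^2)},\qquad \gamma=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1},$$

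evaluations of the objectives and their Jacobian, plus $O(\sqrt\kappa\log(\kappa\log(e\eta/\varepsilon)))$. When the numbers of variables and objectives are unrestricted, every deterministic method needs the displayed number, minus $O(\sqrt\kappa\log\kappa)$. Since $\gamma>\rho^2$, accurate common descent with many objectives is strictly harder than scalar minimization. For a fixed number of objectives, this difference vanishes asymptotically.

**Keywords:** multiobjective optimization; subspace techniques; linear convergence; oracle complexity

## 1. Introduction

We consider the unconstrained multiobjective optimization problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. A descent method in the tradition of Fliege and Svaiter [4] must improve every objective. Minimizing a weighted sum fixed in advance does not do this: it reaches the Pareto set, but may leave some objectives worse than they started.

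The subspace minimization Barzilai–Borwein method (SMBBMO) of Chen, Tang and Yang [2], also presented by Mahgoob [1], searches a plane spanned by a scaled descent direction and the previous step. The main theorem of [1] concerns the Pareto gap

$$u_0(x)=\sup_y\min_i\{F_i(x)-F_i(y)\}$$

(see [5]). It assumes Lipschitz gradients and a global error bound, and gives $u_0(x_{k+1})\le(1-r)u_0(x_k)$. Even for one $\mu$-strongly convex, $L$-smooth objective, this $r$ is at best of order $\mu/L$. The error bound alone permits no better order [15]. We therefore work with strong convexity, its standard sufficient condition.

Let $\kappa=\max_iL_i/\mu_i$. The best multiobjective factor known to us is $\rho=1-\kappa^{-1/2}$, attained by the accelerated scaled method of Chen, Tang and Yang [3]. Nesterov's minimax scheme [6, §2.3] has the same factor. For one objective the optimal factor is $\rho^2$ [8, 9], and it remains so when a proximable term is added [10]. Sampaio [7] transfers scalar bounds to Pareto stationarity, with no descent requirement. These results do not determine the cost of common descent.

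We determine it for strongly convex objectives with known constants and $\kappa\ge2$.

- **Upper bound.** Algorithm 1 improves the accuracy of the common decrease by the factor $\gamma\approx1-\sqrt{2/\kappa}$ per evaluation. It then reduces the Pareto gap by the factor $\rho^2\approx1-2/\sqrt\kappa$ per evaluation while preserving that decrease. The overhead is logarithmic and independent of $n$ and $m$ (Theorem 4.4).
- **Lower bound.** For deterministic methods with $n$ and $m$ unrestricted, both factors are optimal and the two costs add (Theorem 5.1). In particular, $\gamma$ is the optimal factor for the minimax problem underlying common descent. The number of objectives must grow for this to hold (Proposition 5.3).
- **Monotone iterates.** Repeating the method gives a sequence that decreases every objective and converges to a Pareto solution. Its asymptotic factor is governed by a weighted mean of the ratios $\mu_i/L_i$ (Corollary 4.5).

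Several ingredients come from earlier work. The number $\gamma$ is Ushiyama's rate for scalar composite problems [11], where it is not optimal [10]. Our first stage uses a potential of the type in [11, 12] and the iteration format of [13]. Our second stage is the proximal triple momentum method of [10], applied with an inexact model to an augmented Chebyshev scalarization [14]. Scaling by $L_i$ and the weighted ratio both appear in [3]. The lower bound uses a resisting oracle [16], and its scalar part adapts the function of Drori and Taylor [9]. The new elements are the choice of scalarization that lets the second stage preserve descent, and the chain of hidden objectives that forces the factor $\gamma$.

Section 2 fixes notation and the accuracy criteria. Section 3 describes the method, and Section 4 analyzes it. Section 5 proves optimality, and Section 6 concludes.

## 2. Preliminaries

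Norms are Euclidean and logarithms are natural. We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex, and $\preceq$ for the componentwise order. One *call* at $y$ returns $F(y)$ and the Jacobian $JF(y)$.

**Assumption 2.1.** Each $F_i$ is $\mu_i$-strongly convex on $\mathbb R^n$ and has an $L_i$-Lipschitz gradient. The constants are known and satisfy $0<\mu_i\le L_i/2$.

The last inequality can always be arranged by lowering $\mu_i$. Put

$$f_i=F_i/L_i,\qquad q_i=\mu_i/L_i,\qquad q=\min_iq_i=1/\kappa,\qquad q_\lambda=\sum_i\lambda_iq_i .$$

Let $\rho,\gamma$ be as in the abstract, and set $\theta=1-\gamma$ and $K=1-q$. Direct calculation gives

$$K\theta^2=2q\gamma,\qquad \rho^2<\gamma<\rho,\qquad \log\frac1\gamma\ge\sqrt{\frac2\kappa},\qquad \log\frac1\rho\ge\frac1{\sqrt\kappa}.\tag{1}$$

### Pareto Optimality Concepts

A point $x^*$ is a *Pareto solution* if $F(u)\preceq F(x^*)$ implies $F(u)=F(x^*)$. We use the normalized gap

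$$w(x)=\sup_u\min_{i\in[m]}\{f_i(x)-f_i(u)\},$$

which satisfies $(\min_iL_i)\,w\le u_0\le(\max_iL_i)\,w$. Let $-v(x)$ be the shortest vector in the convex hull of the $\nabla f_i(x)$. Then

$$\tfrac12\|v(x)\|^2\le w(x)\le\tfrac\kappa2\|v(x)\|^2.\tag{2}$$

For the left inequality, take $u=x+v(x)$ and use $\langle\nabla f_i(x),v(x)\rangle\le-\|v(x)\|^2$. For the right one, apply strong convexity to the weighted sum whose gradient is $-v(x)$.

Fix a starting point $x$, and define

$$\psi(u)=\max_{i\in[m]}\{f_i(u)-f_i(x)\},\qquad \pi=\arg\min\psi,\qquad W=w(x)=-\psi(\pi).$$

Thus $W$ is the largest amount by which all the $f_i$ can be lowered at once. For every $u$,

$$\tfrac q2\|u-\pi\|^2\le\psi(u)+W,\qquad w(u)\le\psi(u)+W.\tag{3}$$

The first inequality is strong convexity. The second follows from

$$\min_i\{f_i(u)-f_i(u')\}\le\psi(u)-\psi(u'),\tag{4}$$

which is seen by taking an index that attains $\psi(u')$.

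Given $0<\varepsilon\le\eta\le\frac12$, we seek a point $x^+$ with

$$f_i(x^+)\le f_i(x)-(1-\eta)\,w(x)\quad\text{for all }i\in[m],\tag{D}$$

$$w(x^+)\le\varepsilon\,w(x).\tag{G}$$

By (3), (D) already gives (G) with $\varepsilon=\eta$, so only $\varepsilon\le\eta$ is of interest. Define

$$N^*(\eta,\varepsilon)=\frac{\log(1/\eta)}{\log(1/\gamma)}+\frac{\log(\eta/\varepsilon)}{2\log(1/\rho)}.$$

## 3. Two-Stage Subspace Descent Method for MOPs

### 3.1 Selection of the Local Model

A call at $y$ provides the model

$$M_y(u)=\max_{i\in[m]}\{f_i(y)-f_i(x)+\langle\nabla f_i(y),u-y\rangle\},$$

which satisfies

$$M_y(u)+\tfrac q2\|u-y\|^2\le\psi(u)\le M_y(u)+\tfrac12\|u-y\|^2.\tag{5}$$

For $\lambda\in\Delta_m$, let $\ell_\lambda=\sum_i\lambda_i(f_i-f_i(x))$, so that $\ell_\lambda\le\psi$. By the minimax theorem,

$$\min_u\{M_c(u)+\tfrac12\|u-c\|^2\}=\max_{\lambda\in\Delta_m}\{\ell_\lambda(c)-\tfrac12\|\nabla\ell_\lambda(c)\|^2\}.\tag{6}$$

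Let $\lambda(c)$ be a maximizer and put $g(c)=\nabla\ell_{\lambda(c)}(c)$. The minimizer on the left is $c-g(c)$.

### 3.2 The Algorithm

The first stage minimizes $\psi$ approximately and produces weights $\lambda$. The second minimizes $\ell_\lambda+\delta\psi$ for a small $\delta>0$. The term $\delta\psi$ is large enough to preserve the common decrease, and small enough that linearizing it does not spoil the scalar rate.

**Algorithm 1.** *Input:* a point $x$, a number $\eta\in(0,\frac12]$ and an integer $T\ge1$. Set

$$\delta=\frac1{2500\sqrt\kappa\,T},\qquad S=\left\lceil\frac{\log(76\kappa^5/(\delta\eta))}{\log(1/\gamma)}\right\rceil.\tag{7}$$

1. *Stage I.* Put $a_0=c_0=x$. For $k=0,\dots,S-1$, compute
$$\begin{aligned}y&=\gamma a_k+\theta c_k,\\ c_{k+1}&=\arg\min_u\{M_y(u)+\tfrac q2\|u-y\|^2+\tfrac{K\theta}2\|u-c_k\|^2\},\\ a_{k+1}&=\gamma a_k+\theta c_{k+1}.\end{aligned}$$

2. *Weights.* Put $c=c_S$ and $\lambda=\lambda(c)$.

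3. *Stage II.* Put $\ell=\ell_\lambda$, $\beta=\sqrt{q_\lambda}$, $\tau=1-\beta$ and $y_0=z_0=c$. For $k=0,\dots,T-1$, compute
$$\begin{aligned}z_{k+1}&=\arg\min_u\{\langle\nabla\ell(y_k),u\rangle+\delta M_{y_k}(u)+\tfrac\beta2\|u-\tau z_k-\beta y_k\|^2\},\\ y_{k+1}&=\tau^2y_k+\tfrac\beta{1+\beta}\big((2+\tau)z_{k+1}-\tau^2z_k\big).\end{aligned}$$

4. *Output.* Return
$$x^+=\arg\min_u\{\langle\nabla\ell(z_T),u\rangle+\delta M_{z_T}(u)+\tfrac{1+\delta}2\|u-z_T\|^2\}.$$

The algorithm makes $S+T+1$ calls. Each subproblem has a quadratic dual over $\Delta_m$, like (6). As in SMBBMO, each step lies in a plane spanned by a convex combination of the current gradients and one stored direction. That direction is $c_k-a_k$ in Stage I and $z_k-y_k$ in Stage II.

## 4. Convergence Analysis

Assumption 2.1 holds throughout this section, except in Remark 4.6.

### 4.1 Estimates for the Two Stages

**Lemma 4.1.** Stage I satisfies $\|c_k-\pi\|^2\le2\kappa\gamma^kW$.

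*Proof.* Translate so that $\pi=0$. Fix $k$ and define

$$\tilde\psi(u)=\psi(u)+W-\tfrac q2\|u\|^2,\qquad \tilde M(u)=M_y(u)+\tfrac q2\|u-y\|^2+W-\tfrac q2\|u\|^2.$$

The function $\tilde M$ is convex, because its quadratic terms cancel. By (3) and (5), $\tilde\psi\ge0$ and $\tilde M\le\tilde\psi\le\tilde M+\frac K2\|\cdot-y\|^2$. Since $a_{k+1}-y=\theta(c_{k+1}-c_k)$,

$$\tilde\psi(a_{k+1})\le\gamma\tilde\psi(a_k)+\theta\Big[\tilde M(c_{k+1})+\tfrac{K\theta}2\|c_{k+1}-c_k\|^2\Big].$$

The point $c_{k+1}$ minimizes the $(q+K\theta)$-strongly convex function $\tilde M+\frac q2\|\cdot\|^2+\frac{K\theta}2\|\cdot-c_k\|^2$. Compare with its value at $0$, where $\tilde M(0)\le0$. This bounds the bracket by

$$\tfrac{K\theta}2\|c_k\|^2-\big(q+\tfrac{K\theta}2\big)\|c_{k+1}\|^2.$$

Using $K\theta^2/2=q\gamma$, we obtain

$$\tilde\psi(a_{k+1})+q\|c_{k+1}\|^2\le\gamma\big(\tilde\psi(a_k)+q\|c_k\|^2\big).$$

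At $k=0$ this potential equals $W+\frac q2\|x\|^2$, which is at most $2W$ by (3). ∎

**Lemma 4.2.** For any $c$, let $r=\|c-\pi\|$. Then

$$\frac r{2\kappa}\le\|g(c)\|\le2r,\qquad \min\ell_{\lambda(c)}\ge-W-2\kappa r^2,\qquad \psi(c-g(c))\le-W+\tfrac12r^2.$$

*Proof.* Write $\ell=\ell_{\lambda(c)}$, $g=g(c)$, and let $\Theta$ be the value of (6). By (5),

$$-W\le\psi(c-g)\le\Theta\le-W+\tfrac12r^2,$$

which gives the last claim. Since $\ell(c)=\Theta+\frac12\|g\|^2$, strong convexity gives

$$-W\ge\ell(\pi)\ge-W+\tfrac12\|g\|^2-r\|g\|+\tfrac q2r^2.$$

Both bounds on $\|g\|$ follow. Finally, $\min\ell\ge\ell(c)-\frac\kappa2\|g\|^2\ge-W-2\kappa r^2$. ∎

**Lemma 4.3.** Run Stage II with any $c\in\mathbb R^n$, any $\lambda\in\Delta_m$, and $\delta$ as in (7). Let $\xi$ minimize $\ell_\lambda+\delta\psi$. Then

$$\|z_T-\xi\|\le2\sqrt\kappa\,\tau^T\|c-\xi\|.$$

*Proof.* The iteration commutes with translations, so assume $\xi=0$. Put $R=\|c\|$ and $\bar K=1-\beta^2=\tau(1+\beta)$. Define

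$$\phi(u)=\ell(u)-\ell(0)-\langle\nabla\ell(0),u\rangle-\tfrac{\beta^2}2\|u\|^2,\qquad h(u)=\delta(\psi(u)-\psi(0))+\langle\nabla\ell(0),u\rangle.$$

Both functions are convex and nonnegative, and both vanish at $0$. The gradient of $\phi$ is $\bar K$-Lipschitz, and the conjugate $h^*$ is nonnegative.

*Step 1: the recursions.* Let $p_k=\nabla\phi(y_k)$. Let $h_k$ be $h$ with $\psi(u)$ replaced by $M_{y_k}(u)$. The optimality condition for $z_{k+1}$ gives $s_{k+1}\in\partial h_k(z_{k+1})$ with

$$\beta z_{k+1}+s_{k+1}=\beta\tau z_k-p_k.\tag{8}$$

Substituting (8) into the update of $y$ gives

$$\bar K(y_{k+1}-\tau^2y_k)+\tau^2p_k=2\beta\tau z_{k+1}-\tau^2s_{k+1}.\tag{9}$$

By (5), $h_k\le h\le h_k+\frac\delta2\|\cdot-y_k\|^2$. Hence $h^*\le h_k^*$, and with $E_k=\frac\delta2\|z_{k+1}-y_k\|^2$,

$$0\le h(z_{k+1})+h^*(s_{k+1})\le\langle s_{k+1},z_{k+1}\rangle+E_k.\tag{10}$$

*Step 2: a potential.* Put $\Phi=\bar K\phi-\frac12\|\nabla\phi\|^2$. We use the standard inequality [6, Theorem 2.1.5]

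$$\phi(u)\ge\phi(y)+\langle\nabla\phi(y),u-y\rangle+\tfrac1{2\bar K}\|\nabla\phi(u)-\nabla\phi(y)\|^2.$$

With $y=0$ it gives $\Phi\ge0$. With $y=y_k$ it reads

$$\Phi(y_k)\le\Phi(u)+\langle p_k,\bar K(y_k-u)+\nabla\phi(u)\rangle-\|p_k\|^2.\tag{11}$$

Set $V_0=R^2$ and, for $k\ge1$,

$$V_k=\Phi(y_{k-1})+\beta^2\|z_k\|^2-\beta\tau\langle s_k,z_k\rangle+\tfrac12\|s_k\|^2+\beta h^*(s_k).$$

Then $V_k\ge\frac{\beta^2}2\|z_k\|^2$ for all $k\ge0$. We claim that

$$\Phi(y_k)+\|\beta z_{k+1}+s_{k+1}\|^2\le\tau^2V_k+\beta h(z_{k+1})+\tfrac12\|s_{k+1}\|^2.\tag{12}$$

For $k=0$, add the squared norm of (8) to (11) with $u=0$. The left side of (12) is then at most $\tau^2(\langle p_0,c\rangle+\beta^2R^2)\le\tau^2R^2$.

For $k\ge1$, combine (11) at $u=y_{k-1}$ and at $u=0$, with weights $\tau^2$ and $1-\tau^2$. By (9),

$$\Phi(y_k)\le\tau^2\Phi(y_{k-1})+\langle p_k,2\beta\tau z_k-\tau^2s_k\rangle-\|p_k\|^2.$$

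Adding the squared norm of (8) bounds the left side of (12) by

$$\tau^2\big(\Phi(y_{k-1})+\beta^2\|z_k\|^2-\langle p_k,s_k\rangle\big).$$

By (8) and the Fenchel–Young inequality,

$$-\langle p_k,s_k\rangle\le\beta h^*(s_k)+\beta h(z_{k+1})+\tfrac12\|s_k\|^2+\tfrac12\|s_{k+1}\|^2-\beta\tau\langle s_k,z_k\rangle.$$

Since $h\ge0$ and $\tau\le1$, this proves (12). Expanding the square in (12) and using (10) gives

$$V_{k+1}\le\tau^2V_k+\beta\big[h(z_{k+1})+h^*(s_{k+1})-(2+\tau)\langle s_{k+1},z_{k+1}\rangle\big]\le\tau^2V_k+3\beta E_k.\tag{13}$$

*Step 3: the errors.* We prove by induction that, for $0\le k\le T$,

$$V_k\le(1+k/T)\,\tau^{2k}R^2,\qquad \|y_k\|\le8\tau^kR/\beta.$$

Both bounds hold at $k=0$, and the first implies $\|z_k\|\le2\tau^kR/\beta$. Assume them for some $k<T$.

Since $q\le\beta^2\le\frac12$, we have $\tau^2>1/12$, and so $\delta\le\beta\tau^2/(204T)$. Therefore

$$3\beta E_k\le3\beta\delta\big(\|z_{k+1}\|^2+\|y_k\|^2\big)\le\frac{6V_{k+1}}{204T}+\frac{192}{204T}\,\tau^{2k+2}R^2.$$

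Moreover,

$$\Big(1-\frac6{204T}\Big)\Big(1+\frac{k+1}T\Big)\ge1+\frac kT+\frac{192}{204T}.$$

Together with (13), these give the bound on $V_{k+1}$. The update of $y$ then yields

$$\|y_{k+1}\|\le\big(8\tau+2\beta(2+2\tau)\big)\tau^{k+1}R/\beta\le8\tau^{k+1}R/\beta.$$

This completes the induction. The lemma follows from the bound on $\|z_T\|$ and $1/\beta\le\sqrt\kappa$. ∎

### 4.2 Linear Convergence

**Theorem 4.4.** Under Assumption 2.1, the output of Algorithm 1 satisfies (D) and

$$w(x^+)\le q\eta\,\big(1-\sqrt{q_\lambda}\big)^{2T}w(x)\le q\eta\,\rho^{2T}w(x).\tag{14}$$

Consequently, for $0<\varepsilon\le\eta\le\frac12$, a point satisfying (D) and (G) is found with at most

$$N^*(\eta,\varepsilon)+C\sqrt\kappa\,\log\big(\kappa\log(e\eta/\varepsilon)\big)$$

calls, where $C$ is an absolute constant.

*Proof.* Let $\Psi=\ell+\delta\psi$, let $\xi$ be its minimizer, and put $r=\|c-\pi\|$. Lemma 4.1 gives $r^2\le2\kappa\gamma^SW$. From $\ell\le\psi$ and Lemma 4.2,

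$$\Psi(\pi)\le-(1+\delta)W,\qquad \Psi(\xi)\ge-(1+\delta)W-2\kappa r^2.$$

Strong convexity gives $\|\pi-\xi\|\le2\kappa r$, so $\|c-\xi\|\le3\kappa r$. By Lemma 4.3,

$$E:=\tfrac12\|z_T-\xi\|^2\le36\kappa^4\gamma^S\tau^{2T}W.$$

After a constant is added, the function minimized in the output step lies between $\Psi$ and $\Psi+\frac{1+\delta}2\|\cdot-z_T\|^2$. Hence

$$\Psi(x^+)\le\Psi(\xi)+(1+\delta)E.$$

By (4), for every $u$,

$$(1+\delta)\min_i\{f_i(x^+)-f_i(u)\}\le\Psi(x^+)-\Psi(u)\le(1+\delta)E.$$

Thus $w(x^+)\le E$. Since $\gamma^S\le\delta\eta/(76\kappa^5)$, this proves (14).

For the descent property, use $\Psi(\xi)\le\Psi(\pi)$ and Lemma 4.2:

$$\delta\psi(x^+)=\Psi(x^+)-\ell(x^+)\le-\delta W+2E+2\kappa r^2\le-\delta W+76\kappa^4\gamma^SW\le-\delta(1-\eta)W.$$

This is (D).

Finally, take $T=\max\{1,\lceil\log(\eta/\varepsilon)/(2\log(1/\rho))\rceil\}$. Then (G) holds. By (1) and (7), $T\le1+\sqrt\kappa\log(\eta/\varepsilon)$ and

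$$S+T+1\le N^*(\eta,\varepsilon)+3+\sqrt{\kappa/2}\,\log\big(190000\,\kappa^{11/2}T\big).\qquad∎$$

### 4.3 Global Convergence

**Corollary 4.5.** Under Assumption 2.1, let $x_{j+1}$ be the output of Algorithm 1 from $x_j$, with $\eta=\frac12$ and $T=j+1$. Then $F(x_{j+1})\preceq F(x_j)$, and $x_j$ converges to a Pareto solution $x^*$ with $\|x_j-x^*\|^2\le8\kappa w(x_j)$.

Let $X_N$ be the last iterate completed within $N$ calls, and let $\Lambda^*=\{\lambda\in\Delta_m:\sum_i\lambda_i\nabla f_i(x^*)=0\}$. Then

$$\limsup_{N\to\infty}u_0(X_N)^{1/N}\le\max_{\lambda\in\Lambda^*}\big(1-\sqrt{q_\lambda}\big)^2\le\rho^2.$$

*Proof.* By (D), the compact sets $\{u:F(u)\preceq F(x_j)\}$ are nested. By (3), their squared diameters are at most $8\kappa w(x_j)$, which tends to $0$ by (14). So they intersect in a single point $x^*$. Any $u$ with $F(u)\preceq F(x^*)$ lies in all of them and equals $x^*$. Hence $x^*$ is a Pareto solution.

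The point $\pi$ of the $j$th run lies in the $j$th set. By Lemmas 4.1 and 4.2, the points $c$ of successive runs converge to $x^*$, and $g(c)\to0$. Thus every cluster point of the weights lies in $\Lambda^*$. The first $j$ runs use $j(j+1)/2+O(j\log j)$ calls, of which $j(j+1)/2$ belong to Stage II. Multiplying the bounds (14) gives the claim. ∎

**Remark 4.6 (without convexity).** The guarantee of [1] can be retained by a test. In Corollary 4.5, accept $x_{j+1}$ only if

$$F(x_{j+1})\preceq F(x_j),\qquad \|v(x_{j+1})\|\le\rho^{\,j+1}\|v(x_j)\|.$$

At the first failure, continue from $x_j$ with SMBBMO. Under Assumption 2.1 the test never fails, by (D), (2) and (14).

Now assume only the hypotheses of [1]: a compact level set, Lipschitz gradients, and an error bound $u_0\le C'\|v\|^2$. Positive rescaling of the objectives changes only $C'$. Use any values $0<\mu_i\le L_i/2$. If the test fails, the theorem of [1] applies from that iterate on. If it never fails, then $u_0(x_j)\le C'\rho^{j(j+1)}\|v(x_0)\|^2$. We claim no improvement over [1] in the first case.

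## 5. Optimality of the Rates

A deterministic method chooses each query, and its output, as an arbitrary function of the starting point and the earlier answers. No span condition is imposed.

### 5.1 The Lower Bound

**Theorem 5.1.** Let $\kappa\ge2$ and $0<\varepsilon\le\eta\le\frac12$. Let $N\ge0$ be an integer with

$$N<N^*(\eta,\varepsilon)-1-\sqrt\kappa\log(2048\kappa^2).\tag{15}$$

Then there are $n$ and $m$ for which no deterministic method with $N$ calls achieves (D) and (G) on all instances satisfying Assumption 2.1 with $L_i=1$ and $\mu_i=1/\kappa$.

The hard instance is a chain of $J$ links, each hiding one relevant objective among many, followed by a scalar chain of length $P$. We first describe the pieces. In this subsection $\beta=\sqrt q$.

*The links.* Put $t_j=\gamma^{j/2}$, $\alpha=q+K\theta$, and

$$H_j(t)=\max_{0\le s\le K\theta t_j}\{st-s^2/(2K)\}.$$

This function is convex and $K\theta t_j$-Lipschitz, and its derivative is $K$-Lipschitz. Using $K\theta^2=2q\gamma$, we have

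$$H_j(0)=H_j'(0)=0,\qquad H_j'(t_j)=K\theta t_j,\qquad H_j(t_j)=K\theta\big(1-\tfrac\theta2\big)t_j^2=\alpha t_{j+1}^2.\tag{16}$$

*The scalar chain.* Put $d_k=\rho^kt_J/8$ and $d=(d_0,\dots,d_P)$. For $\zeta\in\mathbb R^{P+1}$ and $0\le k\le P+1$, define

$$A_k(\zeta)=-\beta d_k\zeta_k-\sum_{s<k}\Big(qd_s\zeta_s+\frac{q\rho}Kd_s^2\Big),$$

with the first term omitted when $k=P+1$. Let $A=\max_kA_k$ and $a=K\theta t_J$.

The *envelope* of a finite convex function $G$ is $z\mapsto\min_{z'}\{G(z')+\frac K2\|z-z'\|^2\}$. It is convex and has a $K$-Lipschitz gradient. The minimizer $z'$ is called the proximal point, and the gradient at $z$ is $K(z-z')\in\partial G(z')$.

Let $B(\zeta)$ be the envelope of $A$, and let $\Xi(t,\zeta)$ be the envelope of $\max\{0,at+A(\zeta)\}$. The function $\Xi$ is $a$-Lipschitz in $t$.

**Lemma 5.2.**

1. $\Xi(0,0)=0$ and $\nabla\Xi(0,0)=0$.
2. If $0\le k\le P$ and $\zeta_s=0$ for all $s\ge k$, then $\partial\Xi(t,\zeta)/\partial\zeta_s=0$ for all $s>k$ and all $t$.
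3. If $t\ge\frac78t_J$ and $\zeta_0\le2d_0$, then $\Xi(t,\zeta)=at-a^2/(2K)+B(\zeta)$.
4. $\nabla B(d)=-qd$.

*Proof.* Part 1 holds because $\Xi\ge0$ and $A(0)=0$.

For part 2, delete the pieces $A_{k'}$ with $k'>k$, and let $(t',\zeta')$ be the proximal point for the resulting function. The remaining slopes show that $\zeta'_s=0$ for $s>k$ and $\zeta'_k\le\beta d_k/K$. Hence, for $k'>k$,

$$A_{k'}(\zeta')-A_k(\zeta')\le\beta\rho d_k\big(\zeta'_k-\beta d_k/K\big)\le0.$$

Restoring the deleted pieces can only increase the function, and does not change its value at $(t',\zeta')$. So the proximal point is unchanged, and the claim follows.

For part 3, the envelope of $at+A(\zeta)$ is the stated expression. Its proximal point is $(t-\theta t_J,\zeta')$, where $\zeta'_0\le\zeta_0+\beta d_0/K\le4d_0$. Since $\kappa\ge2$, we have $\gamma>\frac14$ and $K\theta=\sqrt{2q\gamma K}\ge\beta/2$. Thus

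$$a(t-\theta t_J)+A(\zeta')\ge\tfrac\beta2\big(\gamma-\tfrac18\big)t_J^2-4\beta d_0^2\ge0.$$

Taking the maximum with $0$ therefore leaves the envelope unchanged at $(t,\zeta)$.

For part 4, note that for $k\le P$,

$$K\big(A_k(d/K)-A_{P+1}(d/K)\big)=-\beta d_k^2+q(1+\rho)\sum_{s=k}^Pd_s^2\le0,$$

because $q(1+\rho)/(1-\rho^2)=\beta$. Hence $-qd\in\partial A(d/K)$. Since $K(d-d/K)=-qd$, the proximal point of $d$ is $d/K$. ∎

*Proof of Theorem 5.1.* We choose $n$ and $m$, assume that a method with $N$ calls always succeeds, and contradict (15).

Suppose first that $2048\kappa^{3/2}\eta>1$. We use [9, Corollary 3], which states the following for deterministic methods with $N'$ calls. Over $q$-strongly convex functions on $\mathbb R^{2N'+1}$ with $1$-Lipschitz gradient, and starting points within distance $1$ of the minimizer, the worst-case objective error is at least $\frac q2\rho^{2N'}$.

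Take $m=1$ and $N'=N+1$. These instances have $w(x)\le\frac12$, so (G) forces $q\rho^{2N+2}\le\varepsilon$. By (1),

$$N^*\le\sqrt\kappa\log(2048\kappa^{3/2})+N+1+\tfrac12\sqrt\kappa\log\kappa,$$

which contradicts (15).

In the remaining case, let $J\ge0$ be the largest integer with $\gamma^J\ge2048\kappa^{3/2}\eta$. Put $P=\max\{N-J,0\}$.

*Step 1: the instances.* Let $D$ be large. Write points of $\mathbb R\times(\mathbb R^D)^{J+1}$ in blocks, as $z=(z^0,z^1,\dots,z^{J+1})$. An instance is specified by:

- indices $l_1,\dots,l_J\in[D]$;
- a vector $u_j$ of norm at most $1$ in block $j$, for $1\le j\le J$;
- orthonormal vectors $b_0,\dots,b_P$ in block $J+1$.

Let $e_0=u_0$ be the unit vector of block $0$, and let $e_j$ be the $l_j$th coordinate vector of block $j$. Put $\zeta(z)=(\langle b_k,z\rangle)_{k=0}^P$. There are $m=D^J$ objectives, indexed by $i\in[D]^J$:

$$f_i(z)=\tfrac q2\|z\|^2-\alpha z^0+\sum_{j=1}^J\Big(\mathbf 1_{\{i_j=l_j\}}H_{j-1}(\langle u_{j-1},z\rangle)-\alpha t_jz^j_{i_j}\Big)+\Xi\big(\langle u_J,z\rangle,\zeta(z)\big).$$

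The terms $H_{j-1}$ and $\Xi$ act on mutually orthogonal subspaces. So each $f_i$ is $q$-strongly convex with a $1$-Lipschitz gradient. The starting point is $x=0$. All $f_i$ vanish there, so $\psi=\max_if_i$.

*Step 2: the resisting oracle.* Denote the queries by $y_1,\dots,y_N$ and the output by $\hat x$. Put $y_k=\hat x$ for $k>N$. For $k=1,\dots,J+P+1$, make the following choice once $y_k$ is known.

- If $k\le J$, let $\Pi_k$ project onto the span of the $k$th blocks of $y_1,\dots,y_k$. Its trace is at most $J$, so we can choose $l_k$ with $\|\Pi_ke_k\|\le\nu:=\sqrt{J/D}$. Put $u_k=e_k-\Pi_ke_k$.
- If $k>J$, choose the unit vector $b_{k-J-1}$ orthogonal to $y_1,\dots,y_k$ and to the earlier vectors $b_s$.

The answer at $y_k$ does not depend on later choices. Indeed, if $k\le J$, the terms $H_j$ with $j\ge k$ and the term $\Xi$ vanish at $y_k$ together with their gradients. This follows from (16) and Lemma 5.2(1). If $k>J$, the independence follows from Lemma 5.2(2). So the construction defines one instance on which the method produces exactly these points.

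*Step 3: locating $\pi$.* Let $f_i^0$ and $\psi^0$ be obtained by replacing each $u_j$ with $e_j$. Put

$$\bar x=\sum_{j=0}^Jt_je_j+\sum_{k=0}^Pd_kb_k.$$

By (16), the $j$th summand in the definition of $f_i^0$ is zero at $\bar x$, whatever $i_j$ is. So all $f_i^0(\bar x)$ are equal. For $l=(l_1,\dots,l_J)$, (16) and Lemma 5.2(3, 4) give $\nabla f_l^0(\bar x)=0$. Hence $\bar x$ minimizes $\psi^0$, and

$$-\psi^0(\bar x)\le\tfrac12\|\bar x\|^2\le\tfrac12\Big(\frac1\theta+\frac1{64(1-\rho^2)}\Big)\le\tfrac{65}{128}\sqrt\kappa.$$

Next, $|\psi(z)-\psi^0(z)|\le C_0\nu\|z\|$, where $C_0=K\theta\sum_{j=0}^Jt_j$ is independent of $D$. Therefore

$$\tfrac q2\|\pi-\bar x\|^2\le C_0\nu\big(\|\pi-\bar x\|+2\|\bar x\|\big),\qquad W\le-\psi^0(\bar x)+C_0\nu\|\pi\|.$$

We can thus fix $D\ge J+2P+2$, depending only on $\kappa$, $J$ and $N$, so that

$$\|\pi-\bar x\|\le t_J/32,\qquad W\le\sqrt\kappa,\qquad \nu^2<1/16.$$

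*Step 4: the two costs.* By (D) and (3),

$$\|\hat x-\pi\|^2\le2\kappa^{3/2}\eta\le t_J^2/1024,$$

so $\|\hat x-\bar x\|\le t_J/16$. Since $\langle u_J,\bar x\rangle\ge(1-\nu^2)t_J$, it follows that

$$\langle u_J,\hat x\rangle>\tfrac78t_J,\qquad \zeta_0(\hat x)<2d_0.\tag{17}$$

If $N<J$, then $\hat x=y_J$ is orthogonal to $u_J$, contradicting (17). Hence $N=J+P$, and the choice of $b_P$ gives $\zeta_P(\hat x)=0$.

Put $\hat\zeta=\zeta(\hat x)$. By (17) and Lemma 5.2(3), all the gradients $\nabla f_i(\hat x)$ have the same component in the span of the $b_k$, namely $q\hat\zeta+\nabla B(\hat\zeta)$. By Lemma 5.2(4) and convexity of $B$, its norm is at least $q\|\hat\zeta-d\|\ge qd_P$. So $\|v(\hat x)\|\ge qd_P$, and (G) and (2) give

$$\varepsilon\sqrt\kappa\ge w(\hat x)\ge\frac{q^2\gamma^J\rho^{2P}}{128}\ge\frac{16\,\eta\rho^{2P}}{\sqrt\kappa}.$$

This inequality and the definition of $J$ yield, by (1),

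$$P\ge\frac{\log(\eta/\varepsilon)}{2\log(1/\rho)}-\tfrac12\sqrt\kappa\log\kappa,\qquad J\ge\frac{\log(1/\eta)}{\log(1/\gamma)}-1-\sqrt\kappa\log(2048\kappa^{3/2}).$$

Adding these bounds contradicts (15). ∎

For $\varepsilon=\eta$, the task is to minimize $\psi$ to relative accuracy $\eta$. Theorems 4.4 and 5.1 show that this takes $\log(1/\eta)/\log(1/\gamma)\pm O(\sqrt\kappa\log\kappa)$ calls in the worst case.

### 5.2 A Fixed Number of Objectives

The construction above uses a very large $m$. Some growth of $m$ is unavoidable.

**Proposition 5.3.** Fix $m$ and $\kappa\ge2$. Under Assumption 2.1, (D) and (G) can be achieved with

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{2\log(1/\rho)}$$

calls as $\varepsilon\to0$, uniformly in $n$, $F$, $x$ and $\eta\in[\varepsilon,\frac12]$.

*Proof.* It suffices to treat $\eta=\varepsilon$. Fix $T$ with $\chi:=8\kappa^{3/2}\rho^T<1$, and take $\delta$ from (7). Put $Q=\lceil m/\delta\rceil$ and $\mathcal G=\Delta_m\cap Q^{-1}\mathbb Z^m$.

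Since $0\in\partial\psi(\pi)$, some $\lambda^*\in\Delta_m$ satisfies $\min\ell_{\lambda^*}=-W$. We have $\sum_i\lfloor Q(1+\delta)\lambda_i^*\rfloor\ge Q$, so some $\lambda^\circ\in\mathcal G$ satisfies $\lambda^\circ\preceq(1+\delta)\lambda^*$. Then

$$\ell_{\lambda^\circ}+\delta\psi\ge(1+\delta)\ell_{\lambda^*}\ge-(1+\delta)W.$$

Hence $\pi$ minimizes $\ell_{\lambda^\circ}+\delta\psi$.

Start with $c=x$ and the first element of $\mathcal G$. Repeatedly run Stage II from $c$ with the current weights. If $\|g(z_T)\|\le\chi\|g(c)\|$, replace $c$ by $z_T$. Otherwise keep $c$ and pass to the next element of $\mathcal G$. By Lemmas 4.2 and 4.3, a run with $\lambda^\circ$ is always accepted, so fewer than $|\mathcal G|$ runs are rejected.

After $k$ accepted runs, Lemma 4.2 and (3) give

$$\psi(c-g(c))+W\le16\kappa^3\chi^{2k}W.$$

At most $1+T(k+|\mathcal G|)$ calls have then been made. Let $\varepsilon\to0$, and then $T\to\infty$. ∎

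## 6. Conclusions

For smooth strongly convex objectives with known constants and $\kappa\ge2$, the worst-case deterministic cost of common descent over all $n$ and $m$ is $N^*(\eta,\varepsilon)$, up to the logarithmic terms in Theorems 4.4 and 5.1. For large $\kappa$, gaining a factor $e$ costs about $\sqrt{\kappa/2}$ calls in the accuracy of the common decrease. It costs about $\sqrt\kappa/2$ calls in the remaining Pareto gap. The earlier accelerated bound is about $\sqrt\kappa$ calls, and the bound in [1] is of order $\kappa$ at best.

**Outlook.** Two questions remain open.

- **The role of $m$.** We do not know how fast $m$ must grow with the accuracy before the factor $\gamma$ becomes necessary.
- **Adaptivity and monotonicity.** The method needs $\mu_i$ and $L_i$, and only its outer iterates are monotone. It would be useful to attain the same factors with Barzilai–Borwein estimates of these constants and a decrease at every call.
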